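# Tight Bounds for Subgame Solving with Noisy Alternative Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgame solving relies on estimates of what the opponent could earn without entering the subgame. The standard guarantee charges twice the largest error in these estimates, and distributional alternative payoffs were proposed as a way to do better. We determine how much better is possible when the errors are independent and unbiased.

We consider two-player zero-sum games with payoffs in $[-1,1]$ in which the opponent can choose among $m$ subgames, each of low complexity relative to her number of hands. The solver sees one subgame and $R$ samples in $[-1,1]$ of each hand's target value, which may include a gift. For large $m$ and sufficiently many hands, the best distributional payoffs have worst-case excess exploitability $(2+o(1))(1-m^{-1/R})$. The optimum over all solvers is $(2+o(1))\tanh^2\frac{\ln m}{2R}$. We attain it by letting the opponent enter the subgame with weights that can be negative. For fixed $m$ the two rates are $1/R$ and $1/R^2$. We also give bounds, tight up to constants in a stated parameter range, for finitely many hands and for normal errors.

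## 1 Introduction

In an imperfect-information game, the right way to play a subgame depends on what the opponent could have obtained elsewhere. Subgame solving summarizes this dependence with one number for each opponent hand, called its *alternative payoff* [3, 12].

Brown and Sandholm [2] showed that the right alternative payoffs yield the least exploitable strategy obtainable by changing play in the subgames. They also showed that using estimates costs at most $2\Delta$, where $\Delta$ is the largest error in any estimate. To reduce the sensitivity to errors, they proposed making the alternative payoffs random. These *distributional* payoffs did well in their experiments, but came with no exploitability bound, and the choice of distribution was left open.

The bound $2\Delta$ gets worse as the number of hands grows. If the errors are independent, one would hope for the opposite. This paper determines how far such errors average out. Suppose that each of $n$ hands has $R$ unbiased samples of its value, and that the opponent can choose among $m$ subgames. Our bounds on worst-case expected excess exploitability are as follows.

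| Setting | Best distributional payoffs | Best possible solver |
|---|---|---|
| $R$ samples, $n\to\infty$, large $m$ | $(2+o(1))(1-m^{-1/R})$ | $(2+o(1))\tanh^2\frac{\ln m}{2R}$ |
| $R$ samples, $n\to\infty$, fixed $m$ | $\Theta(1/R)$ | $\Theta(1/R^2)$ |
| One normal estimate with known standard deviation $s$, fixed $m$ | $\Theta(s/\sqrt{\ln n})$ | $\Theta(s/\ln^{3/2}n)$ |

Thus the errors do not average away, however many hands there are. Yet the loss can be far below the standard error $R^{-1/2}$ of a single estimate. Distributional payoffs that treat all hands by the same rule cannot reach the optimum, so we introduce a technique that does.

These results need the assumptions of Section 3. In particular, the solver sees only its own subgame, the estimated values may include gifts, and the subgame has low complexity relative to $n$. The last row also needs $n^{-1/32}\le s\le(\ln n)^{-1/2}$. The bounds are asymptotic, and we make no claim about performance at the size of Texas hold'em.

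## 2 Noisy Coin Toss

A variant of the Coin Toss game of [2] shows why independent errors need not cancel. Player $P_1$ privately receives one of many hands, each labeled Heads or Tails at random. She may Sell the hand for its value, or Play. After Play, $P_2$ guesses the label. $P_1$ receives $-1$ if the guess is right and $0$ if it is wrong.

Suppose every Heads hand sells for $0$, and each Tails hand sells for $-1$ or $+1$ according to a fair flip. Then $P_2$ should guess Tails, so that no hand gains by playing. If he guesses Heads, the hands worth $-1$ each gain $1$, and they are about a quarter of all hands. In a second version of the game the two labels trade roles.

Now suppose $P_2$ does not know the Sell values. For each hand he has one sample in $\{-1,+1\}$ whose mean is the hand's value. In both versions, all of these samples are fair coin flips. So in one version he loses about $1/8$ or more in expectation, regardless of the number of hands.

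The hands worth $+1$ would never Play, but they conceal the hands that would. A second sample exposes them, because the product of two samples estimates the square of a hand's value. In general, $R$ samples reveal $R$ moments of the values. We will see that $R$ moments can conceal a gain of order $1/R^2$, and no more.

## 3 Notation and Background

We consider finite two-player zero-sum games with perfect recall. Payoffs are those of $P_1$ and lie in $[-1,1]$. The strategy of $P_2$ is fixed outside a set $\mathbb S$ of disjoint subgames. Let $\sigma_2^*$ be a least exploitable way to complete it. The *loss* of another completion is its exploitability minus that of $\sigma_2^*$.

The $P_1$ infosets at the top of a subgame $S$ form a set $S_{top}$, and we call them *hands*. Let $\pi(I)$ be the probability that chance and $P_2$ play to hand $I$. Put $\pi(S)=\sum_{I\in S_{top}}\pi(I)$ and $\mu_I=\pi(I)/\pi(S)$. For a $P_2$ strategy $q$ in $S$, let $v_I(q)$ be $P_1$'s counterfactual best response value at $I$. Let $q^*$ be the part of $\sigma_2^*$ in $S$.

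A vector of *targets* $w_I\in[-1,1]$ is *valid* if two conditions hold. First, $v_I(q^*)\le w_I$ for every hand. Second, if every hand $I$ ended the game with payoff $w_I$, then $P_1$ could earn no more than she can against $\sigma_2^*$. The difference $w_I-v_I(q^*)$ is a *gift*.

The gift-free targets $w_I=v_I(q^*)$ are valid. If each subgame directly follows an action of $P_1$, then her values against $\sigma_2^*$ just before that action are also valid. These are the values that the inexpensive nested method of [2] estimates.

The class $\mathcal G(n,m)$ consists of the games with valid targets that satisfy three conditions.

1. **At most $m$ choices.** We have $\sum_{S\in\mathbb S}\pi(S)\le m$. This holds when $P_1$ chooses among $m$ subgames. Branching at chance nodes does not increase the sum.
2. **At least $n$ hands.** In every subgame, $\sum_I\mu_I^2\le1/n$.
3. **Low complexity.** Every subgame has a matrix form with entries $u_I(a,a')\in[-1,1]$. Hand $I$ chooses a row $a\in\mathcal A_1$. The strategies of $P_2$ correspond to a compact convex set $\mathcal Q$ of distributions over columns $a'\in\mathcal A_2$. The sizes satisfy $4|S_{top}||\mathcal A_1||\mathcal A_2|\le\exp(n^{1/4})$.

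For any distribution $z$ over columns we write $u_I(a,z)=\sum_{a'}z(a')u_I(a,a')$ and $v_I(z)=\max_a u_I(a,z)$.

The third condition allows $P_2$ to have as many hands as $P_1$. If hands are independent and actions are public, take a row to be a plan for one hand, and a column to be one $P_2$ hand together with a plan for it. The condition then holds when there are polynomially many hands and the subgame's public tree has $o(n^{1/4})$ edges.

In the *sample model*, each hand has samples $Y_1,\dots,Y_R\in[-1,1]$ with mean $w_I$. All samples within a subgame are independent, and their distributions are otherwise unknown. Their average is $\hat w_I$.

A *solver* receives the parameters, one subgame with its weights $\mu$ and matrix form, and that subgame's samples. It returns a strategy for the subgame. It may randomize and has unlimited computation, but it cannot request more samples. Let $\mathrm{OPT}$ be the infimum over solvers of the worst-case expected loss on $\mathcal G(n,m)$.

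We write $f\approx g$ if for every $\eta>0$ there is an $m_0$ such that $|f/g-1|\le\eta$ for all integers $m\ge m_0$, all $R\ge1$, and all $n\ge n_0(m,R,\eta)$. The Chebyshev polynomial $T_k$ satisfies $T_k(\cos\varphi)=\cos k\varphi$ and $T_k(\cosh\alpha)=\cosh k\alpha$.

## 4 Prior Approaches

### 4.1 Subgame Solving with Estimates

*Resolve* [3] lets each hand choose between entering the subgame and taking its alternative payoff. *Maxmargin* [12] minimizes $\max_I(v_I(q)-\hat w_I)$, and it is the method for which [2] proves the bound $2\Delta$. The guarantee for DeepStack [13] is likewise linear in a bound on the error of its values.

With distributional payoffs [2], hand $I$ privately observes a random alternative payoff $X_I$ before choosing. So $P_2$ plays a minimizer of

$$\sum_I\mu_I\,\mathbb E\max\{X_I,v_I(q)\}.\tag{1}$$

A *distributional rule* chooses the distribution of $X_I$, with finite mean, as an arbitrary function of that hand's samples. It uses the same function for all hands. Examples are Resolve and normal payoffs centered at $\hat w_I$.

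Let $\mathrm{DIST}$ be defined like $\mathrm{OPT}$, with the infimum restricted to distributional rules. Different solutions of one augmented subgame can differ greatly in exploitability [9], and we charge a rule for its worst minimizer of (1). For payoffs with an everywhere positive density, the minimizer is unique in the games we use to bound $\mathrm{DIST}$ from below.

### 4.2 Estimating Many Noisy Means

Our tools come from statistics. Lower bounds by matching moments, and unbiased polynomial estimators used after a preliminary test, appear in [4, 10]. Wu and Yang [17] use the growth of Chebyshev polynomials outside an interval to estimate support size. Goldenshluger and Tsybakov [7] estimate the endpoint of a distribution observed with noise.

The distribution of $n$ coin biases can be learned from $R$ flips each to Wasserstein error $\Theta(1/R)$ when $n$ is large [15]. The error is $\Theta(1/\sqrt{R\ln n})$ in a range of smaller $n$ [16]. Our optimal rates are faster, because valid targets need only be respected from one side.

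Unbiased estimates of nonlinear functions have also been used to correct measurement error [14] and in online learning from noisy data [5]. We combine this idea with regret minimization against a best response [8] and with sparse approximation of mixed strategies [1, 11].

## 5 The Limit of Distributional Alternative Payoffs

Under a distributional rule, a hand whose value in the subgame is $v$ enters with probability $\Pr(X_I\le v)$. Suppose a $1/m$ fraction of the hands receive more than their targets. This matters, because a different such fraction may profit in each of the $m$ subgames. To make $P_2$ defend against them, the rule must let them enter about $m$ times as often as other hands.

An entry probability is nonnegative, so its mean can change by no more than the largest likelihood ratio of the samples. Theorem 1 shows that this is the exact limit.

**Theorem 1.** *In the sample model on $\mathcal G(n,m)$,*

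$$\mathrm{DIST}\approx2\left(1-m^{-1/R}\right).$$

*The lower bound holds even for gift-free targets. It also holds for Maxmargin.*

## 6 Signed Subgame Solving

An iterative solver does not need entry weights to be probabilities. It only needs a linear loss for $P_2$ on each iteration. We therefore allow any real *entry weight* $W_I(v)$ computed from the hand's samples, and require only that its mean be nonnegative.

Let $\delta=n^{-1/8}$, and let $\mathcal N$ be the set of empirical distributions of $\lceil2\sqrt n\rceil$ columns. Call $z\in\mathcal N$ a *sketch* of $q$ if $|u_I(a,z)-u_I(a,q)|\le\delta$ for all $I$ and $a$. Sampling columns from $q$ produces a sketch with probability at least $1/2$ (Lemma 2).

*Signed subgame solving* clips the weights to an interval $[-H,H]$, giving $\bar W_I$, and repeats the following steps.

1. A regret minimizer for $P_2$ proposes $q_t\in\mathcal Q$. Draw a sketch $z_t$ of it.
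2. For each hand, compute a best response $a_I(z_t)$, breaking ties in a fixed order.
3. Give the regret minimizer the linear loss
$$q\mapsto\sum_I\mu_I\,\bar W_I(v_I(z_t))\,u_I(a_I(z_t),q).$$

The method stops when average regret is at most $H\delta$, and plays the average of the $q_t$. Mirror descent with the entropy regularizer needs $O(\sqrt n)$ iterations.

It remains to choose the weights. Write $x=v-w_I$ for the amount by which a hand exceeds its target. Any polynomial in $x$ of degree $R$ has an unbiased estimate, obtained by replacing $x^k$ with $\prod_{i\le k}(v-Y_i)$. We estimate a multiple of

$$\frac{T_{R+1}(1+2x/A)-1}{x},\tag{2}$$

where $A$ is slightly larger than $1-v$. This polynomial is nonnegative for all possible $x$. Its numerator is bounded for $x\le0$ and grows rapidly once $x$ exceeds order $1/R^2$.

For example, with $R=2$, $v=0$ and $A=1$, one unbiased estimate of (2) is $2(3-4Y_1)(3-4Y_2)$. It is negative when one sample is $+1$ and the other is $-1$.

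Theorem 2 shows that these weights are asymptotically optimal, including the constant. The lower bound extends the game of Section 2.

**Theorem 2.** *In the sample model on $\mathcal G(n,m)$,*

$$\mathrm{OPT}\approx2\tanh^2\frac{\ln m}{2R}.$$

*Signed subgame solving attains the upper bound. The lower bound holds even when each subgame consists of a single move by $P_2$.*

## 7 Finitely Many Hands and Normal Errors

We now ask how the loss depends on $n$. We also treat the *normal model* suggested in [2]. There each hand has one estimate $\hat w_I\sim N(w_I,s^2)$, where $s$ is known and the estimates within a subgame are independent.

In the sample model, put $s=R^{-1/2}$ and $L=\min\{R,\ln n\}$. In the normal model, put $L=\ln n$. In both, put $\ell=\ln(2m)$.

**Theorem 3.** *Let $n$ be sufficiently large, and let $m\le\sqrt n$ be a positive integer. Suppose $\ell\le L$ and $n^{-1/32}\le s\le L^{-1/2}$. Then in both models, on $\mathcal G(n,m)$,*

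$$\mathrm{DIST}=\Theta\!\left(\frac{s\,\ell}{L^{1/2}}\right),\qquad \mathrm{OPT}=\Theta\!\left(\frac{s\,\ell^2}{L^{3/2}}\right),$$

*with absolute constants. The lower bounds do not need $s\ge n^{-1/32}$.*

The largest error $\Delta$ among $n$ estimates can be of order $s\sqrt L$. Relative to that scale, the best distributional rule improves the bound of [2] by a factor of order $L/\ell$. The best solver improves it by the square of that factor. Theorem 3 also shows that the rate $1/R^2$ requires a number of hands exponential in $R$.

The lower bounds on $\mathrm{OPT}$ use gifts, and our last theorem shows that they must.

**Theorem 4.** *In either model with $s\le1$, there is a solver whose expected loss is at most $5\sqrt m\,n^{-1/16}$ on every game in $\mathcal G(n,m)$ with gift-free targets.*

This solver fits a strategy to the estimates by least squares, and we do not claim that it is efficient. For fixed $m$, its loss tends to zero even with one sample per hand.

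## 8 Conclusion

For low-complexity subgames with many hands, we determined how much subgame solving can gain from independent, unbiased errors. With $R$ samples per hand and fixed $m$, the best distributional payoffs lose order $1/R$. Signed entry weights lose order $1/R^2$, and when targets may include gifts, no solver that sees only its own subgame does better.

Our results concern one round of subgame solving. They do not cover the biased or correlated errors that abstraction can produce. We also do not know whether the rate of Theorem 4 can be attained efficiently.

# Appendix: Supplementary Material

## A Tools for the Upper Bounds

A centered variable $Z$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{tZ}\le e^{t^2\sigma^2/2}$ for all $t$. We use the following standard facts [6, Appendix A].

- A variable with values in $[-\sigma,\sigma]$ is $\sigma$-sub-Gaussian after centering.
- Squared parameters add over independent sums.
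- A $\sigma$-sub-Gaussian variable satisfies $\Pr(Z>r)\le e^{-r^2/2\sigma^2}$ for $r\ge0$.
- The maximum of $N$ such variables has mean at most $\sigma\sqrt{2\ln N}$.

**Lemma 1.** *For any $\epsilon\ge0$, the loss of playing $q_S$ in each subgame $S$ is at most*

$$\epsilon+\sum_S\pi(S)\sum_{I\in S_{top}}\mu_I\,(v_I(q_S)-w_I-\epsilon)^+.$$

*Proof.* Fix a $P_1$ strategy, and let $\pi_1(I)\le1$ be its contribution to reaching $I$. By validity, its payoff exceeds the best payoff against $\sigma_2^*$ by at most $\sum_S\sum_I\pi_1(I)\pi(I)(v_I(q_S)-w_I)$. At most one hand is reached in any play, so $\sum_S\sum_I\pi_1(I)\pi(I)\le1$. Now use $x\le\epsilon+(x-\epsilon)^+$. ∎

**Lemma 2.** *(a) The empirical distribution of $\lceil2\sqrt n\rceil$ columns drawn from $q$ is a sketch of $q$ with probability at least $1/2$.*

*(b) Suppose that for each $z\in\mathcal N$ the variables $Z_I(z)$ are independent over $I$, centered, and $2H$-sub-Gaussian. Then $\mathbb E\max_z\sum_I\mu_IZ_I(z)\le5H\delta$.*

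*Proof.* (a) Each pair $(I,a)$ fails with probability at most $2e^{-\sqrt n\,\delta^2}=2\exp(-n^{1/4})$. Take a union bound, using condition 3.

(b) Each sum is $(2H/\sqrt n)$-sub-Gaussian, and $\ln|\mathcal N|\le3n^{3/4}$. So the maximum has mean at most $2\sqrt6\,H\delta$. ∎

Below, $\psi_I(v)=\mathbb EW_I(v)$ for fixed $v\in[-1,1]$, and $x=v-w_I$.

**Lemma 3.** *Let $W_I:[-1,1]\to[0,H]$ be continuous and nondecreasing. Suppose that $\int_{-1}^{w_I}\psi_I\le\epsilon_0$, and that $\psi_I(v)\ge m$ whenever $x\ge\epsilon$. Then a distributional rule with $\Pr(X_I\le v)=W_I(v)/H$ on $[-1,1]$ has expected loss at most $\epsilon+\epsilon_0+(6H+1)\delta$.*

*Proof.* Write $v_I^*=v_I(q^*)$. Comparing a minimizer $q$ of (1) with $q^*$ gives $\sum_I\mu_I\int_{v_I^*}^{v_I(q)}W_I\le0$. Replacing $q$ by a sketch $z$ adds at most $H\delta$. Each integral lies in $[-2H,2H]$, so Lemma 2(b) gives

$$\mathbb E\sum_I\mu_I\int_{v_I^*}^{v_I(z)}\psi_I\le6H\delta.$$

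Since $v_I^*\le w_I$, the integral is at least $m(v_I(z)-w_I-\epsilon)^+-\epsilon_0$. Also $v_I(q)\le v_I(z)+\delta$. Apply Lemma 1 with threshold $\epsilon+\delta$. ∎

**Lemma 4.** *Let the weights be independent over hands, and let $V\ge1$. Suppose that for all $I$ and $v$,*

$$\psi_I(v)\ge0,\qquad x\,\psi_I(v)\ge m(x-\epsilon)^+-\epsilon_0,\qquad \mathbb EW_I(v)^2\le V.$$

*Then Signed subgame solving with $H=\sqrt{V/\delta}$ has expected loss at most $\epsilon+\epsilon_0+10\sqrt{V\delta}$.*

*Proof.* For $z\in\mathcal N$, put $h_I(z)=v_I(z)-u_I(a_I(z),q^*)$. This function does not depend on the samples. It satisfies $|h_I(z)|\le2$ and $h_I(z)\ge v_I(z)-w_I$.

The regret bound against $q^*$ and the definition of a sketch give

$$\operatorname{avg}_t\sum_I\mu_I\,\bar W_I(v_I(z_t))\,h_I(z_t)\le2H\delta.$$

Lemma 2(b) is uniform over $\mathcal N$, so it applies although $z_t$ depends on the samples. It lets us replace the function $\bar W_I$ by its mean at an expected cost of $5H\delta$. That mean differs from $\psi_I$ by at most $V/H$. Hence

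$$\mathbb E\operatorname{avg}_t\sum_I\mu_I\,\psi_I(v_I(z_t))\,h_I(z_t)\le7H\delta+2V/H=9\sqrt{V\delta}.$$

Because $\psi_I\ge0$, we may replace $h_I(z_t)$ by $v_I(z_t)-w_I$. The second hypothesis then gives

$$\mathbb E\operatorname{avg}_t\sum_I\mu_I\,(v_I(z_t)-w_I-\epsilon)^+\le\frac{\epsilon_0+9\sqrt{V\delta}}m.$$

By convexity, the average strategy $\bar q$ satisfies $v_I(\bar q)\le\operatorname{avg}_tv_I(z_t)+\delta$. Apply Jensen's inequality, and then Lemma 1 with threshold $\epsilon+\delta$. ∎

## B Games for the Lower Bounds

In all games of this section, $P_1$ receives one of $n$ equally likely hands. She then either Sells for $w_I$ or enters one of $m$ subgames. In a subgame, $P_2$ chooses one of $K$ actions and the game ends. The target of a hand in every subgame is its Sell value. In the sample model, samples take values in $\{-1,+1\}$.

In each game, $P_2$ has a strategy that holds every hand to at most its Sell value. So the targets are valid, and the loss of any strategy is the average over hands of the best gain over selling. The games belong to $\mathcal G(n,m)$ once $4nK\le\exp(n^{1/4})$.

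### B.1 The Crowd Game

Fix a level $b$ and numbers $\epsilon,\epsilon'>0$. The hands are split into groups $E_1,\dots,E_m$ of size $g$ and a crowd $C$. Hands in the groups have Sell value $b-\epsilon$, and hands in the crowd have Sell value $b+\epsilon'$.

In subgame $j$, $P_2$ has two actions. *Match* pays every hand its Sell value. *Level* pays $b$ to the hands in $E_j\cup C$, and pays the other hands their Sell values.

Always choosing Match is optimal and leaves no gifts. Each subgame in which $P_2$ chooses Level adds $\epsilon g/n$ to the loss.

**Lemma 5.** *Let $F_I=\Pr(X_I\le b)$, which is a function of the samples of hand $I$. Level minimizes (1) in subgame $j$ if*

$$\epsilon\sum_{I\in E_j}F_I\le\epsilon'\sum_{I\in C}F_I.$$

*Level is a Maxmargin solution if $\min_C\hat w_I\le\min_{E_j}\hat w_I$.*

*Proof.* The objective (1) is convex in the probability $t$ of Level. Its left derivative at $t=1$ is

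$$\frac1n\Big(\epsilon\sum_{E_j}\Pr(X_I<b)-\epsilon'\sum_CF_I\Big)\le0.$$

For Maxmargin, the largest $v_I-\hat w_I$ in $E_j\cup C$ is attained in $C$ for every $t$, and it decreases with $t$. The other hands do not depend on $t$. ∎

### B.2 Many-Sided Coin Toss

**Lemma 6.** *Let $D\ge1$ be an integer, let $B,\epsilon>0$, and put*

$$p=\frac2{1+T_D(1+2\epsilon/B)}.$$

*For any $b$ there are distributions $G_0$ and $G_1$ with the same first $D$ moments such that $G_0$ is supported on $[b,b+B]$, while $G_1$ has mass $p$ at $b-\epsilon$ and the rest of its mass on $[b,b+B]$.*

*Proof.* Let $x_0,\dots,x_D$ be the points of $[b,b+B]$ where $T_D(1-2(x-b)/B)$ equals $\pm1$. Lagrange interpolation gives numbers $c_i$ with $P(b-\epsilon)=\sum_ic_iP(x_i)$ for all polynomials $P$ of degree at most $D$. In particular, $\sum_ic_i=1$.

Since $b-\epsilon$ lies outside the interval, the $c_i$ alternate in sign. So do the values of the Chebyshev polynomial. Hence $\sum_i|c_i|=T_D(1+2\epsilon/B)$ and $\sum_ic_i^+=1/p$.

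Let $G_0$ put mass $pc_i^+$ at $x_i$. Let $G_1$ put mass $pc_i^-$ at $x_i$ and mass $p$ at $b-\epsilon$. ∎

**Lemma 7.** *Suppose the distributions of Lemma 6 are supported in $[-1,1]$. Let $\tau$ be the total variation distance between the samples of a hand whose value is drawn from $G_0$ and those of a hand whose value is drawn from $G_1$. If $K\ge2$ and $4nK\le\exp(n^{1/4})$, then*

$$\mathrm{OPT}\ge\epsilon\left[\frac{mp}{K+mp}\Big(1-\frac1K-n\tau\Big)-\sqrt{\frac mn}\right].$$

*Proof.* We draw a game at random. Choose a side $J$ uniformly from $\{1,\dots,K\}$, and put $\theta=1/(K+(m-1)p)$. Generate the hands independently as follows.

- For each $i\ne J$, with probability $\theta$ the hand is a *decoy* on side $i$. Its Sell value is drawn from $G_0$.
- With probability $\theta(1-p)$ it is a decoy on side $J$. Its Sell value is drawn from $G_1$ conditioned on $[b,b+B]$.
- For each $j\le m$, with probability $\theta p$ it is *exposed in subgame $j$*. Its Sell value is $b-\epsilon$. It has side $J$ in subgame $j$ and no side in the other subgames.

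In each subgame, $P_2$ guesses a side. A hand receives $b-\epsilon$ if it has that side or no side, and receives $b$ otherwise. Guessing $J$ everywhere holds all hands to at most their Sell values.

Consider what the solver sees in subgame $j$. Each hand independently has each side with probability $\theta$. Its value has distribution $G_1$ on side $J$ and $G_0$ on the other sides, and equals $b-\epsilon$ if it has no side.

Replacing $G_1$ by $G_0$ changes the distribution of this view by at most $n\tau$ in total variation, and makes it independent of $J$. So the probability $e_j$ that the returned strategy guesses wrongly satisfies $\mathbb Ee_j\ge1-1/K-n\tau$.

Let $N_j$ be the number of hands exposed in subgame $j$. The loss is $(\epsilon/n)\sum_jN_je_j$. Since $N_j$ is binomial and $0\le e_j\le1$,

$$\mathbb E[N_je_j]\ge n\theta p\,\mathbb Ee_j-\sqrt{n\theta p}.$$

Sum over $j$ and use $mp/(K+mp)\le m\theta p\le1$. Some fixed game is at least as bad as this average. ∎

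## C Proof of Theorem 1

In this section and the next, $o(1)$ refers to $m\to\infty$ and is uniform in $R$. Put $\gamma=1/\ln m$, $\Gamma=2+\gamma$ and $K=\lceil\ln m\rceil$.

**Lower bound.** Use the Crowd game with $g=\lfloor(1-1/K)n/m\rfloor$ and

$$b-\epsilon=-1,\qquad\epsilon'=\epsilon/K,\qquad\epsilon+\epsilon'=2\left(1-(2K^2/m)^{1/R}\right).$$

All samples of a hand in $E_j$ equal $-1$. A crowd hand has the same samples with probability $(1-(\epsilon+\epsilon')/2)^R=2K^2/m$.

Since $|C|\ge n/K$, the expected number of such crowd hands is at least $2Kg$. With probability tending to one as $n\to\infty$, there are at least $Kg$ of them. Then both conditions of Lemma 5 hold in every subgame, and the loss is $\epsilon mg/n$, which tends to $(1-1/K)\epsilon$. By concavity of $1-e^{-t}$,

$$\epsilon\ge\frac K{K+1}\left(1-\frac{\ln(2K^2)}{\ln m}\right)\cdot2\left(1-m^{-1/R}\right).$$

**Upper bound.** Take

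$$W_I(v)=\frac1{\ln m}\prod_{i=1}^R\frac{1+\gamma-Y_i}{1+\gamma-v},\qquad\text{so that}\qquad\psi_I(v)=\frac1{\ln m}\left(1-\frac x{1+\gamma-w_I}\right)^{-R}.$$

The weight is positive, increasing in $v$, and bounded independently of $n$.

Put $M=m\ln m$ and $\epsilon=\Gamma(1-M^{-1/R})$. Since $1+\gamma-w_I\le\Gamma$, we have $\psi_I(v)\ge m$ for $x\ge\epsilon$. For $-2\le x\le0$ we have $\psi_I(v)\le e^{-R|x|/(2\Gamma)}/\ln m$. So Lemma 3 applies with $\epsilon_0=2\Gamma/(R\ln m)$.

Concavity gives $R(1-M^{-1/R})\ge1-1/M\ge1/2$, so $\epsilon_0\le4\epsilon/\ln m$. It also gives $1-M^{-1/R}\le\frac{\ln M}{\ln m}(1-m^{-1/R})$. Thus $\epsilon+\epsilon_0\le(2+o(1))(1-m^{-1/R})$. The remaining term of Lemma 3 vanishes as $n\to\infty$. ∎

## D Proof of Theorem 2

**Lower bound.** Put $\alpha=\ln(m/K^2)/R$ and $\epsilon=2\tanh^2(\alpha/2)$. Apply Lemma 6 with $D=R$, $b=-1+\epsilon$ and $B=2-\epsilon$. Then $1+2\epsilon/B=\cosh\alpha$, so

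$$p=\frac2{1+\cosh R\alpha}\ge e^{-R\alpha}=\frac{K^2}m.$$

The probability of any sample vector is a polynomial of degree $R$ in the hand's value, so $\tau=0$. Lemma 7 gives $\liminf_{n\to\infty}\mathrm{OPT}\ge(1-1/K)^2\epsilon$. By concavity of $\tanh$,

$$\epsilon\ge\left(1-\frac{2\ln K}{\ln m}\right)^2\cdot2\tanh^2\frac{\ln m}{2R}.$$

**Upper bound.** Let $m\ge3$, and put

$$\epsilon=\Gamma\tanh^2\frac{\ln m}{2R},\qquad c=\frac{3\epsilon}{\ln m},\qquad A=1+\gamma-v.$$

Let $W_I(v)$ be $c$ times the unbiased estimate of (2). Since $A\ge\gamma$, this weight is bounded independently of $n$.

Write $T=T_{R+1}(1+2x/A)$, so that $x\psi_I(v)=c(T-1)$. We always have $x\ge-A$. Thus $|T|\le1$ for $x\le0$, and $T\ge1$ for $x\ge0$. It follows that $\psi_I\ge0$ and $x\psi_I\ge-2c$.

Now let $x\ge\epsilon$. Since $x\le2<\Gamma$, we can write $x=\Gamma\tanh^2\frac{t\ln m}{2R}$ with $t\ge1$. From $w_I\ge-1$ we get $A\le\Gamma-x$. Hence

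$$1+\frac{2x}A\ge\frac{\Gamma+x}{\Gamma-x}=\cosh\frac{t\ln m}R,\qquad\text{and so}\qquad T\ge\frac{m^t}2.$$

Concavity of $\tanh$ gives $x-\epsilon\le(t^2-1)\epsilon$. With $r=t-1$,

$$(t^2-1)m^{1-t}=(2r+r^2)e^{-r\ln m}\le\frac2{e\ln m}+\frac4{e^2\ln^2m}\le\frac3{2\ln m}.$$

Therefore $m(x-\epsilon)\le cm^t/2\le cT$, and Lemma 4 applies with $\epsilon_0=2c$. As $n\to\infty$, its bound tends to $(1+6/\ln m)\epsilon$. ∎

## E Proof of Theorem 3

In the normal model, read $R=\infty$ in the definitions of $D$ and $d$ below.

### Lower bound for all solvers

Put $D=\min\{R,\lceil2\ln n\rceil\}$, so that $L\le D\le3L$. Apply Lemma 6 with

$$b=0,\qquad B=\frac{s\sqrt D}4,\qquad\epsilon=\frac{B\ell^2}{4D^2}.$$

Here $\epsilon\le B\le1$. Since $1+2\epsilon/B\le\cosh(\ell/D)$, we get $p\ge e^{-\ell}=1/(2m)$.

Let $M_k$ be the difference between the $k$th moments of $G_0$ and $G_1$. It vanishes for $k\le D$, and $|M_k|\le2B^k$.

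In the sample model, a hand of value $w$ has sample density $\prod_i(1+wY_i)$ relative to uniform signs. By orthonormality of the monomials, the two mixture densities have squared $L^2$ distance

$$\sum_k\binom RkM_k^2\le\sum_k\frac{M_k^2}{k!\,s^{2k}}.$$

In the normal model, the density relative to $N(0,s^2)$ is $\sum_k(w/s)^k\mathrm{He}_k(\hat w/s)/k!$. The Hermite polynomials $\mathrm{He}_k$ are orthogonal with squared norm $k!$, so the squared distance equals the right side above. In both models,

$$\tau^2\le\sum_{k>D}\frac{4(D/16)^k}{k!}\le4\sum_{k>D}(e/16)^k\le5^{-D}.$$

If $D=R$ then $\tau=0$, and otherwise $\tau\le n^{-1.6}$. Lemma 7 with $K=2$ gives, for large $n$,

$$\mathrm{OPT}\ge\epsilon\left[\tfrac15\left(\tfrac12-n^{-0.6}\right)-n^{-1/4}\right]=\Omega\!\left(s\ell^2/L^{3/2}\right).$$

### Lower bound for distributional rules

Use the Crowd game with $b=0$, $g=\lfloor n/(10m)\rfloor$ and $\epsilon=\epsilon'=s\ell/(9\sqrt L)\le1/9$.

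Call a hand *typical* if $\hat w_I\ge-3s\sqrt L$. If $L=R$, every hand is typical. Otherwise, a hand of $E_j$ fails to be typical with probability at most $n^{-2}$.

Let $\Lambda$ be the likelihood ratio of a hand's samples under mean $-\epsilon$ against mean $+\epsilon$. It equals $\exp(-2\epsilon\hat w/s^2)$ in the normal model and $\exp(-2\operatorname{artanh}(\epsilon)\hat w/s^2)$ in the sample model. For typical samples, $\Lambda\le\exp(9\epsilon\sqrt L/s)=2m$.

Independently mark each typical crowd hand with probability $\Lambda/(2m)$. The samples of a marked hand are then distributed exactly like those of a typical hand of $E_j$. The expected number of marked hands is at least $0.9n(1-n^{-2})/(2m)\ge4g$. So with probability tending to one, at least $g$ hands are marked and all hands of $E_j$ are typical.

Condition on this event. The sum of $F_I$ over the first $g$ marked hands and its sum over $E_j$ are independent and identically distributed. The first is therefore at least the second with probability at least $1/2$. The remaining crowd hands have $F_I\ge0$, so Lemma 5 then applies.

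Summing over $j$, the expected loss is at least $\epsilon mg/(3n)=\Omega(s\ell/\sqrt L)$ for large $n$.

### Upper bounds when there are many subgames

Put $d=\lfloor\min\{R/4,(\ln n)/320\}\rfloor$. Suppose first that $d<\lceil\ell\rceil$. Then $L=O(\ell)$, so a distributional rule with loss $O(s\sqrt\ell)$ proves both upper bounds.

Use Resolve with alternative payoffs $\hat w_I+r$, where $r=s\sqrt{2\ell}$. The error $\xi_I=\hat w_I-w_I$ is $s$-sub-Gaussian. Comparing a solution $q$ with $q^*$ gives

$$\sum_I\mu_I(v_I(q)-\hat w_I-r)^+\le\sum_I\mu_I(-\xi_I-r)^+.$$

Hence $\sum_I\mu_I(v_I(q)-w_I-2r)^+\le\sum_I\mu_I(|\xi_I|-r)^+$. The right side has mean at most $2(s^2/r)e^{-\ell}\le s/m$. By Lemma 1, the expected loss is at most $2r+s$.

From now on assume $d\ge\lceil\ell\rceil$. Then $d=\Theta(L)$ and $2m\le e^d$. Also

$$e^{5d}\sqrt\delta\le n^{-3/64}\le s\,n^{-1/64}=O(s/L^{3/2}).\tag{3}$$

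### Upper bound for distributional rules

Put $\lambda=\sqrt d$. In the sample model let $U(v)=\prod_i(1+\lambda s(v-Y_i))$, noting that $\lambda s\le1/2$. In the normal model let $U(v)=\exp(\lambda(v-\hat w_I)/s-\lambda^2/2)$.

In both models, $U$ is nonnegative and nondecreasing, and $\mathbb EU(v)\le e^{\lambda x/s}$. Put $\epsilon=2s\ell/\lambda$ and $H=e^{5d}$. At $x=\epsilon$,

$$\mathbb EU\ge e^{\lambda x/(2s)}=2m,\qquad\mathbb EU^2\le e^{2\lambda x/s+\lambda^2}\le H.$$

In the sample model, these follow from $\mathbb EU=(1+\lambda sx)^R$ with $\lambda sx\le1$, and from $\mathbb EU^2\le((1+\lambda sx)^2+\lambda^2s^2)^R$.

Take $W_I=\min\{U,H\}$. At $x=\epsilon$ its mean is at least $\mathbb EU-\mathbb EU^2/H\ge m$. By monotonicity the same holds for all $x\ge\epsilon$. Lemma 3 applies with $\epsilon_0=s/\lambda$, and by (3) the expected loss is $O(s\ell/\sqrt L)$.

### Upper bound for Signed subgame solving

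**Splitting the estimates.** We form $4d$ independent unbiased estimates of $w_I$, each with $\sqrt{8d}\,s$-sub-Gaussian error. In the sample model, average disjoint blocks of $\lfloor R/(4d)\rfloor$ samples. In the normal model, draw independent $Z_1,\dots,Z_{4d}\sim N(0,4ds^2)$ once for each hand, and use $\hat w_I+Z_i-\bar Z$.

Subtracting these estimates from $v$ gives independent unbiased estimates $x_1,\dots,x_{4d}$ of $x$. Let $\bar x$ be the average of the last $2d$. Its error is $2s$-sub-Gaussian. Put $A=18s\sqrt d$. For $t\ge0$ and either sign,

$$\Pr\left(\pm(\bar x-x)\ge tA/2\right)\le e^{-10dt^2}.\tag{4}$$

**The polynomial.** Put $\beta=A/(2d+1)^2$, and let $P=Q^2$, where

$$Q(x)=\frac1{2d+1}\Big(1+2\sum_{j=1}^dT_j(1+2x/A)\Big).$$

At $x=-A\sin^2\varphi$ we have $Q(x)=\frac{\sin((2d+1)\varphi)}{(2d+1)\sin\varphi}$. Thus $|x|P(x)\le\beta$ on $[-A,0]$. The same formula locates all $d$ roots of $Q$:

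$$Q(x)=\prod_{j=1}^d\left(1+\frac x{r_j}\right),\qquad r_j=A\sin^2\frac{j\pi}{2d+1}\le\pi^2j^2\beta.$$

Put $\epsilon=\pi^2\lceil\ell\rceil^2\beta$. For $x\ge\epsilon$, the first $\lceil\ell\rceil$ factors are at least $2$, so $P(x)\ge2m$.

The coefficients of $P$ are nonnegative, and $P(tA)\le T_d(1+2t)^2\le(2+4t)^{2d}$ for $t\ge0$. Let $\hat P$ be the unbiased estimate of $P(x)$ that replaces $x^k$ by $x_1\cdots x_k$. Write $t=|x|/A$. Each $x_i$ has $L^2$ norm at most $(1+t)A$, so the triangle inequality gives

$$P(x)^2\le\mathbb E\hat P^2\le(6+4t)^{4d}.\tag{5}$$

The right side is at most $10^{4d}$ for $t\le1$, and at most $e^{10dt^2}$ for $t\ge1$.

**The weight.** Define

$$W_I(v)=\begin{cases}2m&\text{if }\bar x>A/2,\\ \hat P&\text{if }|\bar x|\le A/2,\\ 0&\text{if }\bar x<-A/2.\end{cases}$$

Since $\bar x$ and $\hat P$ are independent,

$$\psi_I(v)=2m\Pr(\bar x>A/2)+P(x)\Pr(|\bar x|\le A/2)\ge0.$$

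For $t\ge1$, (4) gives $\Pr(|\bar x|\le A/2)\le e^{-10dt^2}$. With (5), this shows that $\mathbb EW_I(v)^2\le4m^2+10^{4d}\le e^{10d}$ for all $v$.

For $x\ge\epsilon$, we have $\psi_I(v)\ge2m(1-e^{-10d})\ge m$.

For $x=-tA\le0$, we bound the two terms of $|x|\psi_I(v)$ separately. By (4), the first is at most

$$tA\,e^d\,e^{-10d(1+2t)^2}\le Ae^{-9d}\le\beta.$$

The second is at most $\beta$ if $t\le1$. If $t\ge1$, then by (5) it is at most $tAe^{-5dt^2}\le Ae^{-4d}\le\beta$.

So Lemma 4 applies with $\epsilon_0=2\beta$ and $V=e^{10d}$. Since $\beta=O(s/d^{3/2})$, (3) shows that the expected loss is $O(s\ell^2/L^{3/2})$. ∎

## F Proof of Theorem 4

Among all sketches of strategies in $\mathcal Q$, choose a sketch $z$ that minimizes $\sum_I\mu_I(v_I(z)-\hat w_I)^2$. Play a strategy that has $z$ as a sketch.

Fix a sketch $z^*$ of $q^*$. There are no gifts, so $|v_I(z^*)-w_I|\le\delta$. With $\xi_I=\hat w_I-w_I$, comparing $z$ with $z^*$ gives

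$$\sum_I\mu_I(v_I(z)-w_I)^2\le\delta^2+2\sum_I\mu_I\,\xi_I\,(v_I(z)-v_I(z^*)).$$

By Lemma 2(b) with $H=s$, the right side has mean at most $\delta^2+10s\delta\le11\delta$.

Now use $(x-\epsilon)^+\le x^2/(4\epsilon)$ and Lemma 1 with threshold $\epsilon+\delta$. The expected loss is at most $\delta+\epsilon+11m\delta/(4\epsilon)$. Choosing $\epsilon=\sqrt{11m\delta}/2$ gives $\delta+\sqrt{11m\delta}\le5\sqrt m\,n^{-1/16}$. ∎
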